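\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Pc{\mathcal{P}}
\def\Uc{\mathcal{U}}
\def\Lc{\mathcal{L}}
\def\eps{\varepsilon}
\def\id{\mathbf{i}}
\newcommand{\mud}{\mu_{\operatorname{d}}}

\title{Minimizing the Wasserstein-2 Loss with Inexact Potentials:\\ A Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately Kantorovich potentials must be learned in the Euler scheme for the Wasserstein-2 loss, with accuracy measured by the gap in the dual objective. On the unit cube of $\R^d$, one potential with gap $\delta$ transports a bounded initial density to within $O(\delta^{1/4})$ of the data distribution. We show that iterating is worse: even with optimal stopping, the best possible guarantee is $\delta^{1/(d+4)}$, up to logarithmic factors. The lower bound holds for every initial density, and even if the {\it sum} of all gaps is at most $\delta$. With time step $\eps$, the scheme converges when the $n$-th gap is $o((1-\eps)^{dn})$. This cannot be relaxed to any positive multiple of $(1-\eps)^{dn}$, even for uniform data and a scheme started at the solution. Under tolerances that decay more slowly than $(1-\eps)^n$, the scheme can collapse to any prescribed point, whatever the data.
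\end{abstract}

\section{Introduction}
A generative model is trained by optimizers that stop short of the optimum. It is therefore important to know how much of its convergence theory survives inexact optimization.

To learn a data distribution $\mud$ from an absolutely continuous initial law $\mu_0$, Huang and Malik \cite{HM} discretize the gradient flow of $\frac12W_2^2(\cdot,\mud)$ by the Euler scheme
\begin{equation}\label{Euler}
Y_{n+1}=Y_n-\eps\nabla\phi_n(Y_n),\qquad Y_0\sim\mu_0,\qquad 0<\eps<1.
\end{equation}
Here $\phi_n$ is a Kantorovich potential from $\mu_n$, the law of $Y_n$, to $\mud$. By \cite[Proposition 5.3]{HM}, the iterates stay on a geodesic, so that $W_2(\mu_n,\mud)=\theta^nW_2(\mu_0,\mud)$ with $\theta:=1-\eps$. This rate does not depend on the dimension. In the corresponding algorithm, however, $\phi_n$ comes from gradient ascent on a dual objective. What such training controls is the {\it gap} $\Delta_n$ by which $\phi_n$ misses the optimal dual value. We ask how far the convergence result extends to $\Delta_n>0$.

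The question also bears on a comparison that \cite[Section 7]{HM} leaves for future research. Their experiments favor \eqref{Euler} over ``one-shot'' methods, which learn a single transport map from $\mu_0$ to $\mud$. One might expect re-estimation to correct earlier errors, so that the iteration is at least as robust as one shot.

In the worst case, the opposite is true. We work on the cube $[0,1]^d$. If $\mu_0$ has a bounded density, one potential with gap $\delta$ gives a one-shot error $O(\delta^{1/4})$. The same estimate shows that \eqref{Euler}, run with gaps at most $\delta$ and stopped at the right time, has error $O(\delta^{1/(d+4)})$ (Theorem~\ref{thm:upper}). Our main result, Theorem~\ref{thm:main}, shows that this loss is real. For every absolutely continuous $\mu_0$ and every small $\delta$, there are a finitely supported $\mud$ and potentials such that
\[
\sum_{n\ge0}\Delta_n\le\delta\qquad\hbox{and}\qquad \inf_{n\ge0}W_2(\mu_n,\mud)\ge\frac{\delta^{1/(d+4)}}{(\log(1/\delta))^{C}}.
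\]
To guarantee an error $\sigma$, a gap of order $\sigma^4$ thus suffices in one shot, whereas the iteration needs gaps of order $\sigma^{d+4}$, up to logarithms.

For tolerances that decrease with $n$, we find the exact threshold. The scheme converges whenever $\Delta_n=o(\theta^{dn})$ (Theorem~\ref{thm:upper}). For any $\delta>0$, gaps $\Delta_n\le\delta\theta^{dn}$ can drive it from $\mu_0=\mud$, the uniform law, to a singular limit (Theorem~\ref{thm:threshold}). If the tolerances decay more slowly than $\theta^n$, as constant and polynomial ones do, then for {\it every} $\mu_0$ and $\mud$ the iterates can converge to any Dirac mass (Theorem~\ref{thm:collapse}).

The mechanism is as follows. When mass lies in a thin layer around a hyperplane, the dual objective hardly sees the normal derivative of the potential there, and yet this derivative moves the mass. Each step contracts lengths by at most the factor $\theta$, so contraction alone gives layers of thickness $\theta^n$. To reach $\theta^{dn}$, the whole contraction of volume must be channeled into one direction, by gradients of convex functions that remain nearly optimal. We do this in two ways. The first bends and rotates thin boxes, like the slats of a closing blind. The second repeatedly cuts cubes and lays the pieces side by side.

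Section~\ref{sec:prelim} formulates the problem and gives a tool for bounding gaps. Section~\ref{sec:upper} contains the upper bounds. The three constructions occupy Sections~\ref{sec:main}, \ref{sec:threshold}, and \ref{sec:collapse}, which can be read independently.

\subsection{Related Work}
The closest analysis of \eqref{Euler} with imperfect potentials is due to Leygonie et al.\ \cite[Section 5.3]{Leygonie}. They bound the deviation in one step, assuming that $\nabla\phi_n$ is uniformly close to the exact gradient. They also suggest, in a remark, that errors cancel over time and that the learned gradient becomes more reliable late in training. In terms of the gap, our results show that late iterates are the ill-conditioned ones.

For a fixed source with bounded density, bounds on the map error in terms of a gap were obtained by M\'erigot \cite{Merigot}, with the sharp exponent $1/4$, and by Cazelles et al.\ \cite{CPP}; see Ruan \cite{Ruan} for extensions. Lemma~\ref{lem:onestep} is a version of this estimate, and we claim no novelty for it. These works treat a single transport problem. Our contribution is the lower bounds, in which a fixed initial law is made ill-conditioned by the scheme itself.

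That learned potentials and their gradients can be unreliable is known from the experiments in \cite{Stanczuk,Korotin}. Houdard et al.\ \cite{Houdard} show that the usual gradient formula can fail for atomic measures. Xu and Li \cite{XuLi} exhibit a different failure of forward Euler, caused by loss of regularity for the Kullback--Leibler divergence with exact gradients. Di Marino et al.\ \cite{DNV} prove convergence of inexact {\it implicit} schemes, with errors measured in distance or energy. We know of no earlier dimension-dependent accuracy threshold for \eqref{Euler}. The matching of digits in Section~\ref{sec:threshold} is the classical device behind space-filling curves; the work lies in realizing it by steps of \eqref{Euler}.

\subsection{Notation}
Fix $d\in\N$ and $\eps\in(0,1)$, and set $\theta:=1-\eps$ and $D:=[0,1]^d$. Let $\Pc(D)$ be the set of probability measures on $D$, and $\Pc^r(D)$ the subset of those absolutely continuous with respect to the Lebesgue measure $\Lc^d$. We write $\id$ for the identity map, $e_j$ for the coordinate vectors, and $u^*$ for the convex conjugate of $u$. Constants $C,c>0$ depend only on $d$ and $\eps$, and may change from line to line.

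If $Y$ is a random variable, then $Y$ and $Y'$ denote its values at two outcomes $\omega$ and $\omega'$. An inequality involving both is required for all $\omega,\omega'$ in an event of probability one.

\section{Preliminaries}\label{sec:prelim}
A pair $(Y,S)$ of bounded random vectors is {\it cyclically monotone} (CM) if there is a real random variable $\beta$ with
\begin{equation}\label{C1}
\beta'\ge\beta+S\cdot(Y'-Y).
\end{equation}
Equivalently, $S\in\partial g(Y)$ for a finite convex function $g$. By Rockafellar's theorem \cite[Theorem 24.8]{Rockafellar}, this means that the range of $(Y,S)$, off a null event, is a cyclically monotone set.

We will use the following standard consequences. The CM property is symmetric in $Y$ and $S$. For fixed $S$, it is preserved under nonnegative linear combinations of $Y$. It holds if $S$ is a nearest point to $Y$ in a fixed set, and also if $(Y_j'-Y_j)(S_j'-S_j)\ge0$ for each coordinate $j$. The law of a CM pair is an optimal plan for $W_2$.

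To assemble CM pairs over a grid, we will use an identity that is checked by expanding. If $Y=q+R$, $S=q+P$, and $\beta=q\cdot Y-\frac12|q|^2+\gamma$, then
\begin{equation}\label{grid}
\beta'-\beta-S\cdot(Y'-Y)=\sum_{j=1}^d(q_j'-q_j)\Big(\frac{q_j'-q_j}{2}+R_j'-P_j\Big)+\big[\gamma'-\gamma-P\cdot(R'-R)\big].
\end{equation}
The $j$-th summand is nonnegative if $q'_j=q_j$, or if $|q_j'-q_j|\ge2(|R_j'|+|P_j|)$.

\subsection{Problem Formulation}
Let $\Uc$ be the set of convex $u:\R^d\to\R$ whose subgradients all lie in $D$. We consider potentials $\phi=\frac12|\cdot|^2-u$ with $u\in\Uc$. Their $c$-transforms for the cost $\frac12|x-y|^2$ are $\phi^c=\frac12|\cdot|^2-u^*$. This class contains a Kantorovich potential between any $\mu,\nu\in\Pc(D)$. The {\it gap} of $u$ is
\begin{equation}\label{gap}
\Delta(u;\mu,\nu):=\frac12W_2^2(\mu,\nu)-\int\phi\,d\mu-\int\phi^c\,d\nu=\min_{Y\sim\mu,\,Z\sim\nu}\E\big[u(Y)+u^*(Z)-Y\cdot Z\big].
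\end{equation}
The minimum is attained at any optimal coupling.

\begin{definition}
Let $\mu_0\in\Pc^r(D)$ and $\mud\in\Pc(D)$. A run is a sequence $(\mu_n,u_n)_{n\ge0}$ with $u_n\in\Uc$ and $\mu_{n+1}=(\theta\id+\eps\nabla u_n)_\#\mu_n$. Its gaps are $\Delta_n:=\Delta(u_n;\mu_n,\mud)$.
\end{definition}

This is \eqref{Euler} with $\phi_n=\frac12|\cdot|^2-u_n$. The generator reproduces each Euler step exactly, which is the aim of persistent training in \cite{HM}, and there is no sampling error.

Runs are well defined. By monotonicity of $\nabla u$, the map $F=\theta\id+\eps\nabla u$ satisfies $|F(x)-F(\tilde x)|\ge\theta|x-\tilde x|$ on its domain. Hence
\begin{equation}\label{volume}
\Lc^d(F^{-1}(B))\le\theta^{-d}\Lc^d(B)\quad\hbox{for all Borel }B.
\end{equation}
As $D$ is convex, it follows that $\mu_n\in\Pc^r(D)$ for all $n$.

We will build runs by prescribing $S_n=\nabla u_n(Y_n)$. The next lemma recovers the potentials.

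\begin{lemma}\label{lem:cert}
Let $Y,S,Z$ be $D$-valued, with $Y\sim\mu\in\Pc^r(D)$ and $Z\sim\mud$. Suppose that $\beta$ satisfies \eqref{C1} and, for a random variable $e\ge0$,
\begin{equation}\label{C2}
\beta'\ge\beta+Z\cdot(Y'-Y)-e.
\end{equation}
Then there is $u\in\Uc$ with $\nabla u(Y)=S$ a.s.\ and $\Delta(u;\mu,\mud)\le\E[e]$.
\end{lemma}

\begin{proof}
Restrict to the event on which \eqref{C1} and \eqref{C2} hold. There $\beta$ is bounded, by \eqref{C1}. Set
\[
v(y):=\sup_{\omega'}\,(Y'\cdot y-\beta'),\qquad u(x):=\max_{y\in D}\,(x\cdot y-v(y)).
\]
Then $u\in\Uc$, $u(Y)\le\beta$, and $u^*\le v$ on $D$. By \eqref{C1}, $v(S)=Y\cdot S-\beta$. So $u(Y)=\beta$ and $S\in\partial u(Y)$, which gives $S=\nabla u(Y)$ a.s.\ because $\mu\ll\Lc^d$. By \eqref{C2}, $v(Z)\le Y\cdot Z-\beta+e$. Thus $u(Y)+u^*(Z)-Y\cdot Z\le e$, and \eqref{gap} concludes.
\end{proof}

Consequently, let $Y_0\sim\mu_0$ and $Z\sim\mud$, and define
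\begin{equation}\label{rec}
Y_{n+1}:=\theta Y_n+\eps S_n
\end{equation}
with $D$-valued $S_n$. If each $(Y_n,S_n,Z)$ satisfies \eqref{C1} and \eqref{C2} with some $\beta_n$ and $e_n$, then by induction the laws of $Y_n$ form a run with $\Delta_n\le\E[e_n]$.

\section{Upper Bounds}\label{sec:upper}
We need the static estimate of \cite{Merigot,CPP} with explicit dependence on the density, so we include a short proof.

\begin{lemma}\label{lem:onestep}
Let $T$ be the optimal transport map from $\mu\in\Pc^r(D)$ to $\mud$. Let $\rho$ be a nonnegative measure with $\rho\le\mu$ and $\rho\le M\Lc^d$. For $u\in\Uc$ and $\Delta:=\Delta(u;\mu,\mud)$,
\[
\|\nabla u-T\|_{L^2(\mu)}^2\le d\big(1-\rho(D)+2\sqrt{M\Delta}\big).
\]
\end{lemma}

\begin{proof}
The function $F(x):=u(x)+u^*(T(x))-x\cdot T(x)$ is nonnegative, and $\int F\,d\mu=\Delta$. Fix $j$ and $h>0$, and let $a(x):=(u(x+he_j)-u(x))/h\in[0,1]$. We have $u(x\pm he_j)\ge u(x)\pm hT_j(x)-F(x)$ and $a(x-he_j)\le\partial_ju(x)\le a(x)$. Hence
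\[
|\partial_ju(x)-T_j(x)|\le a(x)-a(x-he_j)+F(x)/h.
\]
As $a$ is nondecreasing in $x_j$, the integral of $a(x)-a(x-he_j)$ in $x_j$ is at most $h$. So $\int|\partial_ju-T_j|\,d\rho\le Mh+\Delta/h$. Optimize in $h$, use $|\partial_ju-T_j|\le1$, and sum over $j$.
\end{proof}

In particular, if $\mu_0\le M\Lc^d$ and $\Delta(u;\mu_0,\mud)\le\delta$, the one-shot method achieves
\begin{equation}\label{oneshot}
W_2\big((\nabla u)_\#\mu_0,\mud\big)\le\sqrt{2d}\,(M\delta)^{1/4}.
\end{equation}

\begin{theorem}\label{thm:upper}
Consider any run.
\begin{itemize}
\item[(i)] If $\Delta_n=o(\theta^{dn})$, then $W_2(\mu_n,\mud)\to0$.
\item[(ii)] Suppose that $\mu_0\le M\Lc^d$ and $\sup_k\Delta_k\le\delta$, with $0<\delta<1$. If $n$ is the first index with $\theta^n\le\delta^{1/(d+4)}$, then
$W_2(\mu_n,\mud)\le\sqrt d\,(1+\sqrt2M^{1/4})\,\delta^{1/(d+4)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $T_k$ be the optimal map from $\mu_k$ to $\mud$, and $E_k:=\|\nabla u_k-T_k\|_{L^2(\mu_k)}$. Then
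\[
W_2(\mu_{k+1},\mud)\le\|\theta\id+\eps\nabla u_k-T_k\|_{L^2(\mu_k)}\le\theta W_2(\mu_k,\mud)+\eps E_k,
\]
so that $W_2(\mu_n,\mud)\le\theta^n\sqrt d+\sum_{k<n}\eps\theta^{n-1-k}E_k$. Let $\rho_0$ be obtained by truncating the density of $\mu_0$ at $M$, and let $\rho_k\le\mu_k$ be its image after $k$ steps. By \eqref{volume}, $\rho_k\le M\theta^{-dk}\Lc^d$. Lemma~\ref{lem:onestep} gives
\[
E_k^2\le d\big(1-\rho_0(D)+2(M\Delta_k\theta^{-dk})^{1/2}\big).
\]
In (i), letting $k\to\infty$ and then $M\to\infty$ shows $E_k\to0$. In (ii), $\rho_0=\mu_0$ and $\Delta_k\theta^{-dk}\le\delta^{4/(d+4)}$ for $k<n$. Both claims follow.
\end{proof}

\section{The Exponent $1/(d+4)$ Is Optimal}\label{sec:main}
The exact scheme shrinks the cell of each atom of $\mud$ to a small copy of itself. We will use cells that are very anisotropic boxes, and rotate the copies so that their thinnest sides all point along $e_1$. The gap caused by a perturbation will be controlled by its oscillation on the box. We therefore need convex functions that rotate a thin rectangle while being almost constant on it. To achieve this, we first bend the rectangle along a parabola.

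A {\it move} is a pair $(g,p)$, where $g:\R^2\to\R$ is convex and $p$ is a Borel selection of $\partial g$. It acts on the plane by $\id+p$. Conjugating by a similarity of ratio $\lambda$ gives another move, with $g$ scaled by $\lambda^2$ and $|p|$ by $\lambda$. For $s,\tau>0$, put
\[
\Pi(s,\tau):=\{(x,y)\in\R^2:|x|\le1,\ 0\le y+sx^2/2\le\tau\}.
\]

\begin{lemma}\label{lem:bend}
Let $0<s\le1/100$ and $\tau>0$. Each of the following is achieved by a move with $|p|\le5$ on $\R^2$ and $0\le g\le4\tau$ on $\Pi(s,\tau)$.
\begin{itemize}
\item[(i)] $\Pi(s,\tau)$ is sent into $\{|y+\sqrt s\,x^2/2-1|\le11\tau\}$, and $|p_1|\le s$.
\item[(ii)] For $s=1/100$, $\Pi(s,\tau)$ is sent into $\{|y-x-2|\le809\tau\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Given an $L$-Lipschitz $V:[-1,1]\to[1/2,4]$, define the convex function
\[
g(x,y):=\max_{|\xi|\le1}V(\xi)\Big(y+s\xi x-\frac{s\xi^2}{2}\Big)=\max_{|\xi|\le1}V(\xi)\Big(t-\frac{s(x-\xi)^2}{2}\Big),\qquad t:=y+\frac{sx^2}{2}.
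\]
Let $\xi$ be the smallest maximizer and $p:=V(\xi)(s\xi,1)\in\partial g(x,y)$. Then $|p|\le5$. For $(x,y)\in\Pi(s,\tau)$, we have $0\le V(x)t\le g\le4\tau$. The inequality $g\ge V(x)t$ also gives
\[
s(x-\xi)^2/4\le(V(\xi)-V(x))\,t\le L|x-\xi|\tau.
\]
Thus $|x-\xi|\le4L\tau/s$ and $|y+s\xi^2/2|\le t+s|x-\xi|\le(1+4L)\tau$. So the image $(x,y)+p$ differs from
\[
\Gamma(\xi):=\big(\xi(1+sV(\xi)),\ V(\xi)-s\xi^2/2\big)
\]
by at most $4L\tau/s$ horizontally and $(1+4L)\tau$ vertically.

For (i), we place $\Gamma$ on the parabola $y=1-\sqrt s\,x^2/2$ by solving
\[
V+\sqrt s\,\xi^2(1+sV)^2/2=1+s\xi^2/2.
\]
The left side increases in $V\ge0$, and the root lies in $[1/2,1]$. Implicit differentiation gives $|dV/d\xi|\le\sqrt s(1+s)^2\le2\sqrt s=:L$. Then $|p_1|\le s$, and both abscissas are at most $1.01$ in absolute value. At the image point, $|y+\sqrt s\,x^2/2-1|$ is therefore at most $2\tau+1.01\sqrt s\cdot8\tau/\sqrt s\le11\tau$.

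For (ii), take $V(\xi):=(2+\xi+s\xi^2/2)/(1-s\xi)$, which places $\Gamma$ on the line $y=x+2$. It has values in $[1/2,4]$ and is $2$-Lipschitz. The error is at most $800\tau+9\tau$.
\end{proof}

Each bending replaces $s$ by $\sqrt s$, so few moves are needed.

\begin{lemma}\label{lem:rotate}
Let $r\in\N$, $k:=2(r+1)$, and $\Lambda:=(4000\cdot22^r)^3$. Let $K_0$ be an axis-parallel rectangle of width $a$ and height $b$, where $100^{-2^r}\le b/a\le1$. There are moves $(g_i,p_i)_{i=1}^k$ such that, with $K_i:=(\id+p_i)(K_{i-1})$,
\[
0\le g_i\le\Lambda ab\ \hbox{ on }K_{i-1},\qquad\sum_{i=1}^k\sup|p_i|\le\Lambda a,
\]
and $K_k$ lies in an axis-parallel rectangle of width $\Lambda b$ and height $\Lambda a$.
\end{lemma}

\begin{proof}
By scaling, assume $K_0=[-\frac12,\frac12]\times[0,b]$. Put $s_i:=100^{-2^i}$ and $\lambda:=4000\cdot22^r$. Since $s_r\le b$, we have $K_0\subset\Pi(s_r,2b)$. Apply Lemma~\ref{lem:bend}(i) with $s=s_r,\dots,s_1$, shifting the origin vertically after each move. Each move multiplies $\tau$ by $22$, and abscissas change by less than $\sum_is_i<1/2$ in total. The resulting set lies in $\Pi(s_0,2\cdot22^rb)$.

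Lemma~\ref{lem:bend}(ii) sends this set into a strip of width at most $\lambda b$, parallel to $(1,1)$. The image has diameter at most $2+10(r+1)\le\lambda$. These $r+1$ moves have $0\le g_i\le\lambda b$ on the current sets, and they take $K_0$ into a copy of itself, dilated by $\lambda$ and rotated by $\pi/4$. Now repeat them on this copy, conjugated by that similarity. The final set lies in a copy of $K_0$ dilated by $\lambda^2$ and rotated by $\pi/2$. Throughout, $g_i\le\lambda^3b$, and $\sum_i\sup|p_i|\le5(r+1)(1+\lambda)\le\lambda^3$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is $C=C(d,\eps)$ with the following property. For every $\mu_0\in\Pc^r(D)$ and all sufficiently small $\delta>0$, there exist a finitely supported $\mud\in\Pc(D)$ and a run such that
\[
\sum_{n\ge0}\Delta_n\le\delta\qquad\hbox{and}\qquad\inf_{n\ge0}W_2(\mu_n,\mud)\ge\delta^{1/(d+4)}\big(\log(1/\delta)\big)^{-C}.
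\]
\end{theorem}

\begin{proof}
Let $N$ be a large integer, $\sigma:=1/N$, and $a_j:=\sigma^{j+1}$ for $1\le j\le d$. Let $r\in\N$ be minimal with $100^{-2^r}\le\sigma^d$, and take $k,\Lambda$ from Lemma~\ref{lem:rotate}. Since $2^r\le C\log N$, the numbers $k$, $\Lambda$, and $\theta^{-k}$ are at most $(\log N)^C$. In particular, $\Lambda\sigma\le1$ for large $N$. Set
\[
\eta:=\Lambda^d\sigma^{d+2},\qquad n_0:=\min\Big\{n:\theta^n\le\frac{\eps\sigma}{100\Lambda}\Big\},\qquad n_1:=n_0+(d-1)k.
\]

{\it Step 1: The data.} Let $X=Y_0\sim\mu_0$. Split $[0,1]$ into $N^2$ intervals, each containing $X_1$ with probability $\sigma^2$. One of them, $I$, has length at most $\sigma^2=a_1$. Let $A:=\{X_1\in I\}$. Set $Z_1:=0$, $\frac12$, or $1$ according as $X_1$ is to the left of $I$, in $I$, or to its right. For $j\ge2$, split $[0,1]$ into intervals of length $a_j$, and let $Z_j$ be the midpoint of the one containing $X_j$. Let $\mud$ be the law of $Z$.

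We define $Y_n$ by \eqref{rec}, with $S_n:=Z$ off $A$ for all $n$. For $n<n_0$, we take $S_n:=Z$ on $A$ as well. For $n\le n_0$, both $Y_{n,j}$ and $Z_j$ are then nondecreasing functions of $X_j$, so $(Y_n,Z)$ is CM. Hence Lemma~\ref{lem:cert} applies with $e=0$ for $n<n_0$.

{\it Step 2: The rotations.} Write $Y_n=Z+\theta^nU_n$. On $A$, $U_{n_0}=X-Z$ lies in one fixed box with sides $a_1,\dots,a_d$. A move $(g,p)$ in two coordinates is regarded as acting on $\R^d$. Choosing
\begin{equation}\label{move}
S_n:=Z+\eps^{-1}\theta^{n+1}p(U_n)\quad\hbox{on }A
\end{equation}
gives $U_{n+1}=U_n+p(U_n)$ on $A$.

Let $b_j:=\Lambda^{d-j}a_d$. During $n_0\le n<n_1$, for $j=d,d-1,\dots,2$ in turn, we apply the $k$ moves of Lemma~\ref{lem:rotate} in the coordinates $(j-1,j)$. By induction, these coordinates of $U_n$ lie in an $a_{j-1}\times b_j$ rectangle beforehand, and coordinate $j-1$ lies in an interval of length $\Lambda b_j=b_{j-1}$ afterward. The lemma applies because $b_j/a_{j-1}=\sigma(\Lambda\sigma)^{d-j}\in[\sigma^d,1]$. At the end,
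\begin{equation}\label{thin}
\hbox{on $A$,\quad $Y_{n_1,1}$ lies in an interval of length at most }\theta^{n_1}b_1\le\eta.
\end{equation}
For $d=1$ there are no moves, and \eqref{thin} is immediate.

Put $R:=Y_n-Z$ and $P:=S_n-Z$. Coordinate $j\ge2$ of $U_n$ travels at most $\Lambda(a_j+a_{j-1})\le2\Lambda a_j/\sigma$ in total, and coordinate $1$ travels at most $\Lambda a_1\le\sigma$. By the choice of $n_0$,
\begin{equation}\label{small}
|R_1|,|P_1|\le\sigma,\qquad|R_j|,|P_j|\le a_j/4\quad(j\ge2),
\end{equation}
both on and off $A$. The bounds on $R$ hold at time $n_1$ too. In particular, $S_n\in D$.

{\it Step 3: Gaps during the rotations.} For the move in \eqref{move}, set $G(x):=\eps^{-1}\theta^{2n+1}g(\theta^{-n}x)$. On $A$, we have $P\in\partial G(R)$ and
\[
0\le G(R)\le\eps^{-1}\theta^{2n}\Lambda a_{j-1}b_j\le\eta.
\]
Use \eqref{grid} with $q=Z$ and $\gamma=1_AG(R)$. By \eqref{small}, all summands are nonnegative. The bracket is nonnegative if $\omega,\omega'\in A$, and vanishes if $\omega,\omega'\notin A$. In the remaining case, the bracket is at least $-\eta-2d\sigma^2$, while the first summand is at least $\frac12(\frac14-2\sigma)$. So \eqref{C1} holds for large $N$. The same identity with $P$ replaced by $0$ gives \eqref{C2} with $e=\eta1_A$. Thus $\Delta_n\le\eta\sigma^2$ for $n_0\le n<n_1$.

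{\it Step 4: Moving the layer.} For $n\ge n_1$, set $S_n:=Z+\frac14 1_Ae_1$. On $A$,
\begin{equation}\label{lift}
Y_{n,1}=\tfrac34-\theta^{n-n_1}\big(\tfrac34-Y_{n_1,1}\big).
\end{equation}
By \eqref{thin} and \eqref{small}, this lies in a closed interval $I_n\subset[\frac12-\sigma,\frac34]$ of length at most $\theta^{n-n_1}\eta$. We still have $|Y_{n,j}-Z_j|\le a_j/4$ for $j\ge2$, and $|Y_{n,1}-Z_1|\le\sigma$ off $A$.

Let $\psi$ be convex, with slopes $0$, $\frac34$, and $1$ to the left of, on, and to the right of $I_n$. Take
\[
u_n(x):=\psi(x_1)+\sum_{j\ge2}\max_z\,(x_jz-z^2/2),
\]
where $z$ ranges over the midpoints in coordinate $j$. Then $u_n\in\Uc$ and $\nabla u_n(Y_n)=S_n$ a.s. The quantity $u_n(Y_n)+u_n^*(Z)-Y_n\cdot Z$ vanishes off $A$ and equals $(Y_{n,1}-\min I_n)/4$ on $A$. So $\Delta_n\le\theta^{n-n_1}\eta\sigma^2$, and altogether
\begin{equation}\label{total}
\sum_n\Delta_n\le(dk+1/\eps)\Lambda^d\sigma^{d+4}\le N^{-(d+4)}(\log N)^{C}.
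\end{equation}

{\it Step 5: The error.} Let $h$ be the distance to $\{0,\frac12,1\}$ and $c_0^2:=\E[h(X_1)^2]$. The number $c_0$ is positive and depends only on $\mu_0$. Note that $W_2^2(\mu_n,\mud)\ge\E[h(Y_{n,1})^2]$.

For $n\le n_0$, the coupling $(Y_n,Z)$ is optimal, so $W_2^2(\mu_n,\mud)=\theta^{2n}\E|X-Z|^2\ge\theta^{2n}c_0^2$. For $n_0\le n\le n_1$, we have $h(Y_{n,1})=\theta^n|X_1-Z_1|\ge\theta^nh(X_1)$ off $A$, so $W_2^2(\mu_n,\mud)\ge\theta^{2n}(c_0^2-\sigma^2)$. For $n>n_1$, \eqref{lift} gives $\frac12+\frac\eps4-\sigma\le Y_{n,1}\le\frac34$ on $A$, so $W_2(\mu_n,\mud)\ge\eps\sigma/8$ for large $N$. Since $\theta^{n_1}\ge\theta^{1+dk}\eps\sigma/(100\Lambda)$, we obtain
\[
\inf_nW_2(\mu_n,\mud)\ge N^{-1}(\log N)^{-C}
\]
for large $N$. Finally, take $N:=\lceil\delta^{-1/(d+4)}(\log(1/\delta))^{C}\rceil$, with $C$ as in \eqref{total}.
\end{proof}

\section{The Threshold $\theta^{dn}$ Is Exact}\label{sec:threshold}
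We now keep the whole mass within $O(\theta^{dn})$ of a hyperplane at all times, with no logarithmic loss. Let $Q:=[-\frac12,\frac12]^d$ and $H:=\{x\in Q:x_1=0\}$.

\begin{lemma}\label{lem:flat}
Let $Y_0$ be uniform on $Q$. There are Borel functions $S_n\in Q$ and $Z\in H$ of $Y_0$, with $Z$ uniform on $H$, such that under \eqref{rec} every pair $(Y_n,S_n)$ is CM and
\[
|Y_{n,1}|+|S_n-Z|\le C\theta^{dn}.
\]
\end{lemma}

\begin{proof}
For $d=1$, take $S_n=Z=0$. Let $d\ge2$ and fix an integer $b\ge\theta^{-4}$. Divide $Q$ into {\it $k$-cubes} of side $s_k:=b^{-(d-1)k}$, and $H$ into {\it $k$-cells} of side $L_k:=b^{-dk}$. There are equally many of each. Label the centers $c_i$ of the $1$-cubes and the centers $z_i$ of the $1$-cells so as to maximize $\sum_ic_i\cdot z_i$. This matching is cyclically monotone, so there are numbers $v_i$ with $c_i\cdot(z_i-z_j)\ge v_i-v_j$ for all $i,j$.

{\it Step 1: Three CM relations.} For $\eta,B>0$, put $\tilde c_i:=c_i+\eta z_i$ and $o_i:=\theta c_i+\eps B\tilde c_i$. We claim that for suitable $\eta,B,t_0>0$, each of the three families
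\begin{equation}\label{three}
(c_i+\zeta,\ c_i),\qquad(c_i+\theta\zeta,\ \tilde c_i),\qquad(o_i+\theta^2\zeta,\ z_i-to_i),
\end{equation}
indexed by $i$ and $\zeta\in s_1Q$, is cyclically monotone for each fixed $t\in[0,t_0]$.

In the first family, $c_i$ is a nearest center to $c_i+\zeta$. As $\theta<1$, $\tilde c_i$ is nearest to $c_i+\theta\zeta$ among the $\tilde c_j$ once $\eta$ is small, which handles the second. For the third, let $\tilde v_i:=v_i+\eta|z_i|^2/2$. For $j\ne i$,
\[
\tilde c_i\cdot(z_i-z_j)-\tilde v_i+\tilde v_j\ge\eta|z_i-z_j|^2/2>0.
\]
The left side stays positive when $\tilde c_i$ is replaced by $(o_i+\theta^2\zeta)/(\eps B)$ with $B$ large, and then each $z_j$ by $z_j-to_j$ with $t$ small, keeping the $\tilde v_j$ fixed. This proves the claim.

{\it Step 2: The dynamics.} Let $m_k$ be the center of the $k$-cube containing $Y_0$. Write $Y_0=m_k+s_k(c_i+\zeta)$ with $\zeta\in s_1Q$, where $i$ and $\zeta$ depend on $k$. Set $q_0:=0$ and $q_{k+1}:=q_k+L_kz_i$. Then $q_k$ is uniform on the centers of the $k$-cells, the corresponding cells are nested, and $Z:=\lim q_k$ is uniform on $H$.

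For a small $\kappa\in(0,1)$, let $n_k:=\min\{n:\theta^n\le\kappa b^{-k}\}$ and $\alpha_k:=\theta^{n_k}s_k\le\kappa L_k$. Since $b\ge\theta^{-4}$, we have $n_{k+1}>n_k+3$. {\it Generation $k$} consists of the times $n_{k-1}+3\le n\le n_k+2$, where $n_{-1}:=-3$. In generation $k$, set $S_n:=q_k+P_n$, with $P_n$ given by
\[
\begin{array}{c|cccc}
 & n<n_k & n=n_k & n=n_k+1 & n=n_k+2\\ \hline
P_n & 0 & \alpha_kc_i & \alpha_kB\tilde c_i & L_kz_i-\frac{\theta}{\eps}\alpha_ko_i\\[2pt]
R_n & \theta^n(Y_0-m_k) & \alpha_k(c_i+\zeta) & \alpha_k(c_i+\theta\zeta) & \alpha_k(o_i+\theta^2\zeta)
\end{array}
\]
To explain the second row, let $\bar Y_0:=0$ and $\bar Y_{n+1}:=\theta\bar Y_n+\eps q_k$, except that $q_{k+1}$ replaces $q_k$ when $n=n_k+2$. Induction on \eqref{rec} shows that $R_n:=Y_n-\bar Y_n$ is as displayed. In particular, the last step cancels $o_i$ and leaves $R_{n_k+3}=\alpha_k\theta^3\zeta=\theta^{n_k+3}(Y_0-m_{k+1})$, as the next generation requires.

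{\it Step 3: $(Y_n,S_n)$ is CM.} By \eqref{three}, if $\kappa\le\eps t_0$, then $P_n\in\partial g(R_n)$ for a convex $g$ depending on $n$. With $C$ independent of $\kappa$, the vector $P_n$ is within $C\kappa L_k$ of either $0$ or $L_kz_i$. Also $|R_n|\le C\kappa L_k$ when $k\ge1$, because $\theta^ns_k\le\kappa bL_k$. The coordinates of $z_i$ are at most $(1-L_1)/2$ in absolute value. We can thus fix $\kappa$ so small that, for all $j$,
\begin{equation}\label{room}
|P_{n,j}|\le L_k/2\quad(k\ge0),\qquad|P_{n,j}|+|R'_{n,j}|/\eps\le L_k/2\quad(k\ge1).
\end{equation}
So $S_n\in Q$, and its projection on $H$ lies in the $k$-cell of $q_k$.

In generation $0$, $(Y_n,S_n)=(R_n,P_n)$ is CM. In generation $k\ge1$, we have $\bar Y_n=\sum_{l\le k}w_lq_l$ with deterministic $w_l\ge0$ and $w_k\ge\eps$. For $l<k$, $q_l$ is a nearest $l$-cell center to $S_n$, so $(q_l,S_n)$ is CM. The pair $(q_k+R_n/w_k,S_n)$ is CM by \eqref{room} and \eqref{grid}, with $q=q_k$, $R=R_n/w_k$, and $\gamma=g(R_n)/w_k$. Adding with weights $w_l$ shows that $(Y_n,S_n)$ is CM.

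Finally, in generation $k$, both $|Y_{n,1}|=|R_{n,1}|$ and $|S_n-Z|$ are at most $CL_k$. As $\theta^n\ge\theta^3\kappa b^{-k}$, we have $L_k\le C\theta^{dn}$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\mu_0=\mud$ be the uniform law on $D$. For every $\delta\in(0,1]$, there is a run with $\Delta_n\le\delta\theta^{dn}$ for all $n$ that converges to a measure $\mu_\infty$ carried by finitely many parallel hyperplanes. Moreover, $W_2(\mu_\infty,\mud)\ge c\sqrt\delta$.
\end{theorem}

\begin{proof}
Take $Y_n,S_n,Z$ from Lemma~\ref{lem:flat}. Let $\bar Z:=Z+\xi e_1$, with $\xi$ independent and uniform on $[-\frac12,\frac12]$, so that $\bar Z$ is uniform on $Q$. We have
\[
|(\bar Z-S_n)\cdot(Y_n'-Y_n)|\le\sqrt d\,|Z-S_n|+|Y'_{n,1}-Y_{n,1}|\le C\theta^{dn}=:e.
\]
Hence any $\beta$ satisfying \eqref{C1} for $(Y_n,S_n)$ also satisfies \eqref{C2} for $\bar Z$. In terms of $f:=\frac12|Y_n|^2-\beta$, these two conditions read
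\begin{equation}\label{cform}
f'-f\le\tfrac12|Y_n'-S_n|^2-\tfrac12|Y_n-S_n|^2,\qquad f'-f\le\tfrac12|Y_n'-\bar Z|^2-\tfrac12|Y_n-\bar Z|^2+e.
\end{equation}

To reduce the constant, we reflect the construction. Split $D$ into $J^d$ equal cubes. Let $F:D\to Q$ be the continuous folding map whose coordinates are zigzag functions of slope $\pm J$. It is $J$-Lipschitz, and maps each small cube onto $Q$ by a similarity. Take $X\sim\mu_0$, independent of $\xi$, and $Y_0:=F(X)$. Then $Y_0$ is uniform on $Q$ and independent of the small cube containing $X$. Let $\Psi$ be the inverse branch of $F$ onto that cube, and set
\[
(\hat Y_n,\hat S_n,\hat Z):=(\Psi(Y_n),\Psi(S_n),\Psi(\bar Z)).
\]
Then $\hat Y_0=X$, $\hat Z\sim\mud$, and \eqref{rec} is preserved.

We have $|Y_n'-S_n|\le J|\hat Y_n'-\hat S_n|$ and $|Y_n-S_n|=J|\hat Y_n-\hat S_n|$, and likewise for $\bar Z$. So \eqref{cform} holds for the new variables, with $f/J^2$ and $e/J^2$. Lemma~\ref{lem:cert} gives a run with $\Delta_n\le CJ^{-2}\theta^{dn}$, and we choose $J:=\lceil\sqrt{C/\delta}\rceil$.

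Since $S_n\to Z$, \eqref{rec} gives $\hat Y_n\to\Psi(Z)$. The first coordinate of $\Psi(Z)$ is an odd multiple of $1/(2J)$, so its law $\mu_\infty$ satisfies $W_2(\mu_\infty,\mud)\ge1/(\sqrt{12}J)$.
\end{proof}

\begin{corollary}
Let $\delta_n>0$ be such that $\delta_n\theta^{-dn}$ has a limit in $[0,\infty]$. Then all runs with $\Delta_n\le\delta_n$ converge to $\mud$, for all $\mu_0$ and $\mud$, if and only if that limit is $0$.
\end{corollary}

\begin{proof}
If the limit is $0$, use Theorem~\ref{thm:upper}(i). Otherwise $\inf_n\delta_n\theta^{-dn}>0$, and Theorem~\ref{thm:threshold} applies.
\end{proof}

\section{Collapse for Every Data Distribution}\label{sec:collapse}
Under slower tolerances, no special data are needed. We first gather the mass in clusters on a fine grid, and then merge the clusters one row at a time.

\begin{theorem}\label{thm:collapse}
Let $\delta_n>0$ satisfy $\delta_n\theta^{-n}\to\infty$. For every $\mu_0\in\Pc^r(D)$, $\mud\in\Pc(D)$, and $z\in D$, there is a run with $\Delta_n\le\delta_n$ for all $n$ that converges to the Dirac mass at $z$.
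\end{theorem}

\begin{proof}
Choose an integer $J\ge2$ such that $\ell:=1/J$ satisfies $d\ell\le\inf_n\delta_n\theta^{-n}$. Let $\mathcal G:=\{0,\ell,\dots,1-\ell\}$. Let $V$ be obtained by rounding each coordinate of $Z\sim\mud$ down to $\mathcal G$. Couple $Y_0\sim\mu_0$ with $Z$ so that $(Y_0,V)$ is an optimal coupling. Then $V\in\partial g(Y_0)$ for a convex $g$.

Let $f:\mathcal G\to[0,1]$ be nondecreasing, and let it act on vectors coordinatewise. The planar set $\{(f(r),y):r\in\mathcal G,\ r\le y\le r+\ell\}$ is monotone, so it lies in the subdifferential of a convex function $\psi_f$. With $k_f(x):=\sum_i\psi_f(x_i)$, we get $V,Z\in\partial k_f(f(V))$.

Let $V^j:=\max(V,j\ell)$ coordinatewise. For times $0=n_0<n_1<\dots<n_J$, to be chosen successively, set $S_n:=V^j$ if $n_j\le n<n_{j+1}$, and $S_n:=z$ if $n\ge n_J$. Then $Y_n\to z$, and it remains to bound the gaps.

{\it Stage $0$.} Here $Y_n=\theta^nY_0+(1-\theta^n)V$. The variable $\beta:=\theta^ng(Y_0)+(1-\theta^n)k_{\id}(V)$ satisfies \eqref{C1}, and it satisfies \eqref{C2} with $e=d\ell\theta^n\le\delta_n$.

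{\it Stage $j$, for $1\le j<J$.} Write $S=V^j$, $w:=\theta^{n-n_j}$, and
\[
f(r):=w\max(r,(j-1)\ell)+(1-w)\max(r,j\ell).
\]
Then $Y_n=X+R$, with $X:=f(V)$ and $|R|\le\rho:=\sqrt d\,\theta^{n-n_{j-1}}$. Since $f$ is constant on $\{0,\dots,(j-1)\ell\}$, both $S$ and $Z$ belong to $\partial k_f(X)$. Moreover, $S$ is the projection of $X$ on $[j\ell,1]^d$. So $\gamma:=S\cdot X-\frac12|S|^2$ satisfies
\[
\gamma'-\gamma-S\cdot(X'-X)=(S'-S)\cdot(X'-S')+\tfrac12|S'-S|^2\ge\tfrac\ell2|S'-S|.
\]
Let $\tau:=2\rho/\ell$, which is at most $1$ if $n_j$ is large, and set $\beta:=(1-\tau)k_f(X)+\tau\gamma+S\cdot R$. Then
\begin{align*}
\beta'-\beta-S\cdot(Y_n'-Y_n)&\ge\rho|S'-S|+(S'-S)\cdot R'\ge0,\\
\beta'-\beta-Z\cdot(Y_n'-Y_n)&\ge\tau(S-Z)\cdot(X'-X)+(S'-Z)\cdot R'-(S-Z)\cdot R\\
&\ge-\tau d-2\sqrt d\,\rho.
\end{align*}
Thus $\Delta_n\le K\theta^n$, where $K$ depends only on $d$, $\eps$, $J$, and $n_{j-1}$. Choose $n_j$ so large that $K\theta^n\le\delta_n$ for all $n\ge n_j$.

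{\it Stage $J$.} As $V^{J-1}$ is deterministic, $|Y_n'-Y_n|\le\sqrt d\,\theta^{n-n_{J-1}}$. So $\beta:=z\cdot Y_n$ satisfies \eqref{C1} and \eqref{C2} with $e=d\theta^{n-n_{J-1}}$. This is at most $\delta_n$ for all $n\ge n_J$ once $n_J$ is large.
\end{proof}

\subsection{Discussion: What Could Make Iteration Preferable?}
Our lower bounds concern the worst potentials that meet a tolerance. They do not assert that a particular neural optimizer finds such potentials, and they do not contradict the experiments in \cite{HM}. They show that dual accuracy alone cannot explain an advantage of iteration over \eqref{oneshot}.

Regularity of the learned potentials is one property that removes the obstruction. If $\nabla u_n$ is $L$-Lipschitz, the standard inequality $u_n(x)+u_n^*(y)-x\cdot y\ge|y-\nabla u_n(x)|^2/(2L)$ gives $E_n^2\le2L\Delta_n$ in the proof of Theorem~\ref{thm:upper}. Then $\Delta_n\to0$ suffices for convergence. A uniform bound $L$ is a real restriction, however, since the exact transport maps can be discontinuous when the support of $\mud$ is disconnected.

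The logarithmic factor in Theorem~\ref{thm:main} comes from the $O(\log\log(1/\delta))$ bending moves. We do not know whether it can be removed.

\begin{thebibliography}{99}
\bibitem{CPP} E.~Cazelles, E.~Pauwels, and L.~Portales, {\it Statistical estimation of Monge transport maps via Brenier potentials}, arXiv:2604.22366, 2026.
\bibitem{DNV} S.~Di Marino, E.~Naldi, and S.~Villa, {\it Inexact JKO and proximal-gradient algorithms in the Wasserstein space}, arXiv:2505.23517, 2025.
\bibitem{Houdard} A.~Houdard, A.~Leclaire, N.~Papadakis, and J.~Rabin, {\it On the existence of optimal transport gradient for learning generative models}, arXiv:2102.05542, 2021.
\bibitem{HM} Y.-J.~Huang and Z.~Malik, {\it Generative modeling by minimizing the Wasserstein-2 loss}, arXiv:2406.13619, 2024.
\bibitem{Korotin} A.~Korotin, A.~Kolesov, and E.~Burnaev, {\it Kantorovich strikes back! Wasserstein GANs are not optimal transport?}, arXiv:2206.07767, 2022.
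\bibitem{Leygonie} J.~Leygonie, J.~She, A.~Almahairi, S.~Rajeswar, and A.~Courville, {\it Adversarial computation of optimal transport maps}, arXiv:1906.09691, 2019.
\bibitem{Merigot} Q.~M\'erigot, preprint on sharp stability of Brenier maps, 2026; cited as described in \cite[Section 1.2]{CPP} and \cite[Section 1.2]{Ruan}.
\bibitem{Rockafellar} R.~T.~Rockafellar, {\it Convex Analysis}, Princeton University Press, 1970.
\bibitem{Ruan} Y.~Ruan, {\it Sharp conditioning and quantitative stability of optimal transport}, arXiv:2610.07577, 2026.
\bibitem{Stanczuk} J.~Stanczuk, C.~Etmann, L.~M.~Kreusser, and C.-B.~Sch\"onlieb, {\it Wasserstein GANs work because they fail (to approximate the Wasserstein distance)}, arXiv:2103.01678, 2021.
\bibitem{XuLi} Y.~Xu and Q.~Li, {\it Forward-Euler time-discretization for Wasserstein gradient flows can be wrong}, arXiv:2406.08209, 2024.
\end{thebibliography}

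\end{document}
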